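\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\AB}{\mathcal{AB}}
\newcommand{\LB}{\mathcal{LB}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\K}{\widetilde{K}}
\newcommand{\pa}{\mathrm{par}}
\newcommand{\wdp}{\textsc{wdp}}

\title{Flattening a Hierarchical Clustering, One Query at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of recovering a cut of a hierarchical clustering from pairwise similarity queries. Vitale, Rajagopalan and Gentile showed that, on a tree of height $h$, their Weighted Dichotomic Path algorithm makes $\scO(\E[\K]\log h)$ queries in expectation, where $\K$ measures the complexity of the cut. We give a short proof of this theorem by summing an inequality about a single query. The proof neither counts the binary searches of the algorithm nor bounds the length of any of them. It gives an explicit constant, and it does not use the product form of the prior. It also shows that, for every prior of full support, the algorithm is within a factor of three of optimal.
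\end{abstract}

\section{Introduction}\label{s:intro}

A hierarchical clustering offers many flat clusterings of the same items, one for each cut of its tree. To find out which one a user has in mind, a learner can show the user two items and ask whether they belong together. Answers are costly, so the learner should choose its questions adaptively and exploit any prior knowledge of where the cut lies.

Vitale, Rajagopalan and Gentile \cite{vrg19} designed the Weighted Dichotomic Path (\wdp) algorithm for this task. It repeatedly picks a path of maximum entropy and locates the cut on that path by weighted binary search. Their main result \cite[Theorem~3]{vrg19} bounds its expected number of queries by $\scO(\E[\K]\log h)$. Here $h$ is the height of the tree, and $\K$ is a parameter that never exceeds the number of clusters and can be far smaller.

\medskip
\noindent{\bf Our contribution.}
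We give a simpler proof of that theorem. Let $Q$ be the number of queries made by \wdp, and let $H(c^*)$ be the entropy of the unknown cut $c^*$. We show that
\[
\E[Q]\ \le\ H(c^*)+2\,\E[\K]\ \le\ \E[\K]\,\log_2\bigl(4e(h+1)\bigr)~.
\]
For the first inequality, we attach to $c^*$ a set $R$ of at most $2\K$ nodes. At every query, \emph{the entropy of the answer plus the probability that the queried node lies in $R$ is at least one}. Summing over the queries gives the claim. The second inequality does not involve the algorithm: it is Gibbs' inequality against a prior with a constant parameter. Since $H(c^*)$ and $\E[\K]$ are both easy lower bounds for any exact algorithm, \wdp\ is also optimal up to a factor of three.

\medskip
\noindent{\bf Related work.}
The only earlier proof we know of is the one in \cite{vrg19}, which has four steps. It excludes certain paths by comparing entropies (Lemma~2 there). It then counts the selected paths by matching five classes of cut edges with four classes of nodes (Lemma~3), and bounds the cost of each binary search (Lemma~4). Finally, it combines the count and the cost through a stopping-time computation. We keep the idea of the first step, which we reprove as Lemma~\ref{l:sibling}, and replace the other three.

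Weighted binary search on a single path goes back at least to Rissanen \cite{ri73}, and Horibe \cite{ho77} showed that its expected cost is at most the entropy plus two. From this line of work we borrow the idea of using the chain rule and charging the imbalance of a split to the weights next to it. See \cite[Section~3]{dfgm17} for a more recent analysis in the same spirit. What we add is that the charges from all searches fall on one small set determined by the cut, and that the total entropy can be bounded without looking at the searches. The lower bound $\E[\K]$ is a standard teaching-set argument, as in \cite{gk95}. The only results we use without proof are textbook properties of entropy \cite{ct06}.

\section{Preliminaries and learning model}\label{s:prel}

We mostly follow the notation of \cite{vrg19}. Let $T$ be a rooted tree of height $h$ in which every internal node has two children, and let $L$ be its set of $n\ge 2$ leaves. We write $T(i)$ for the subtree rooted at $i$, $L(i)$ for its leaves, $\pa(i)$ for the parent of $i$, and $\pi(\ell,v)$ for the path from $\ell$ up to its ancestor $v$.

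We identify a \emph{cut} $c$ with a $\{0,1\}$-labeling $y$ of the nodes in which all leaves have label $1$, as do all children of nodes with label $1$. The root gets a dummy parent with label $0$. The nodes of $T$ with label $0$ form the set $\AB(c)$ of nodes \emph{above} the cut. The nodes with label $1$ whose parent has label $0$ form the \emph{lower boundary} $\LB(c)$. The clusters are the sets $L(i)$ with $i\in\LB(c)$.

\medskip
\noindent{\bf Queries.}
In the \emph{noiseless realizable} setting, the learner names two distinct leaves and is told whether they share a cluster of the unknown cut $c^*$. They do exactly when their lowest common ancestor has label $1$. So a query amounts to reading the label of one internal node. The goal is to identify $c^*$.

\medskip
\noindent{\bf Complexity of a cut.}
Let $T'_c$ be the subtree with node set $(\AB(c)\cup\LB(c))\setminus L$, that is, the internal nodes of $T$ whose parent has label $0$. We call the leaves of $T'_c$ the \emph{tips} of $c$, and reserve ``leaf'' and ``internal'' for $T$. The number of tips is $\K(T,c)$, and $\K$ stands for $\K(T,c^*)$. In $T'_c$, a node with label $1$ has no children, while a node with label $0$ keeps all its internal children. Hence
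\begin{equation}\label{e:tips}
\{\text{tips of }c\}=\bigl(\LB(c)\setminus L\bigr)\ \cup\ \{i\in\AB(c):\text{ both children of $i$ are leaves}\}~.
\end{equation}

\noindent{\bf Prior distribution.}
The cut $c^*$ is drawn from a known prior $\Pr$, which has \emph{full support} if every cut has positive probability. The priors of \cite{vrg19} are \emph{product priors}. These are given by numbers $a_i\in[0,1]$, with $a_i=1$ on leaves. Starting from the root, a node $i$ is put on the lower boundary with probability $a_i$, and otherwise the process continues independently at its two children. Thus
\begin{equation}\label{e:prior}
\Pr(c)=\prod_{i\in\AB(c)}(1-a_i)\prod_{i\in\LB(c)\setminus L}a_i~.
\end{equation}
We do not require $\Pr$ to have this form.

\medskip
\noindent{\bf Entropy.}
Logarithms are in base $2$, and $H$ is Shannon entropy. We use the chain rule $H(Y_1,\dots,Y_m)=\sum_t H(Y_t\mid Y_1,\dots,Y_{t-1})$ and the bound $H(f(X))\le H(X)$. We also use Gibbs' inequality: $H(X)\le\E[\log(1/\Pr_0(X))]$ for every distribution $\Pr_0$ on the values of $X$.

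\section{Active learning in the noiseless realizable case}\label{s:realizable}

We first recall the algorithm. For a leaf $\ell$, let $U_\ell$ be the unique node of $\LB(c^*)$ on the path from $\ell$ to the root. A node on this path has label $0$ exactly when $U_\ell$ is strictly below it.

\medskip
\noindent{\bf \wdp\ (Weighted Dichotomic Path) \cite{vrg19}:}
The algorithm keeps a forest $F$ of disjoint subtrees $T(v)$. In each of them, $v$ is internal, $y(\pa(v))=0$ is known, and no node has been queried. It starts with $F=\{T\}$ and repeats the following steps while $F\neq\emptyset$.
\begin{enumerate}
\item \emph{Select.} Let $q(i)=\Pr(i\in\LB(c^*)\mid\text{answers so far})$. Choose $T(v)\in F$ and $\ell\in L(v)$ maximizing $-\sum_{i\in\pi(\ell,v)}q(i)\log q(i)$, which is the posterior entropy of $U_\ell$.

\item \emph{Search.} Keep a list $i_0,\dots,i_m$ of candidates for $U_\ell$, numbered from the bottom up, initially all of $\pi(\ell,v)$. While $m\ge1$, set
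\[
p_j=\frac{q(i_j)}{q(i_0)+\dots+q(i_m)}~,\qquad s_k=p_0+\dots+p_{k-1}~,
\]
and query $i_k$, where $k\in\{1,\dots,m\}$ minimizes $|s_k-1/2|$. Keep $i_0,\dots,i_{k-1}$ if $y(i_k)=0$, and keep $i_k,\dots,i_m$ otherwise.

\item \emph{Update.} The last candidate is $U_\ell$. Output the cluster $L(U_\ell)$ and remove $T(v)$ from $F$. Each node of $\pi(\ell,v)$ strictly above $U_\ell$ has one child $w$ off the path. Output $\{w\}$ if $w$ is a leaf, and add $T(w)$ to $F$ otherwise.
\end{enumerate}
Ties are broken by any fixed rule (for a random rule, condition on its random bits). Every set that is output is a cluster of $c^*$, and a leaf exits $F$ only by being output. So \wdp\ stops and recovers $c^*$.

The answers received within a search say precisely that $U_\ell$ is among the current candidates. Hence $(p_j)$ is the law of $U_\ell$ given all answers so far. Under a product prior, given $y(\pa(v))=0$, the labels in $T(v)$ are independent of those outside it. In that case $q(i)=a_i\prod_j(1-a_j)$, with $j$ ranging over the proper ancestors of $i$ in $T(v)$, which is the formula used in \cite[Eq.~(3)]{vrg19}.

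The next theorem contains Theorem~3 of \cite{vrg19} as the case of product priors. It is proved in Appendix~\ref{as:wdp}.

\begin{theorem}\label{t:wdp}
In the noiseless realizable setting, let $T$ have height $h$ and let $\Pr$ have full support. Then the number $Q$ of queries with which \wdp\ finds $c^*$ satisfies
\[
\E[Q]\ \le\ H(c^*)+2\,\E[\K]\ \le\ \E[\K]\,\log\bigl(4e(h+1)\bigr)~.
\]
In particular, $\E[Q]=\scO(\E[\K]\log h)$ for $h\ge2$.
\end{theorem}

For instance, on a line tree, where the internal nodes form a path, we always have $\K=1$, and the first inequality is Horibe's bound $H(c^*)+2$. On every tree, both of its terms are necessary up to a constant. This is the content of the next theorem, whose last part also recovers the lower bound of \cite[Theorem~2]{vrg19}, by essentially the same prior. The proof is in Appendix~\ref{as:lower}, and is not needed for Theorem~\ref{t:wdp}.

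\begin{theorem}\label{t:lower}
Let a possibly randomized algorithm find $c^*\sim\Pr$ with probability one, using $Q'$ queries.
\begin{enumerate}
\item[(i)] $\E[Q']\ge H(c^*)$.
\item[(ii)] If $\Pr$ has full support, then also $\E[Q']\ge\E[\K]$, so that \wdp\ has $\E[Q]\le3\,\E[Q']$.
\item[(iii)] If $B$ is a positive integer and $T$ has at least $B$ pairs of sibling leaves, then some product prior has $H(c^*)=B$ and $B\le\E[\K]\le 2B$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{r:index}
Step~2 splits the candidates at their weighted middle point, as the text of \cite[Appendix~B.3]{vrg19} prescribes. The pseudocode there leaves the top candidate out of the total weight to be halved. This has to be read as an index slip, because the bound $\scO(\E[\K]\log h)$ is false for that rule (Appendix~\ref{as:index}).
\end{remark}

\noindent{\bf Scope.}
Our results concern the number of queries. For priors that are not of product form, computing $q$ may be expensive. We do not revisit the other results of \cite{vrg19}, such as those on running time, persistent noise and selective sampling.

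\appendix

\section{Missing material from Section \ref{s:realizable}}

\subsection{Proof of Theorem \ref{t:wdp}}\label{as:wdp}

The first lemma is all we need from the selection rule.

\begin{lemma}\label{l:sibling}
When \wdp\ selects $\pi(\ell,v)$, the weights $q$ are positive on $T(v)$, and the sibling of $\ell$ is a leaf.
\end{lemma}

\begin{proof}
The earlier queries lie outside $T(v)$ and force $y(\pa(v))=0$. A cut consistent with them therefore stays consistent if we alter it inside $T(v)$ to put a given node on the lower boundary. By full support, $q>0$ on $T(v)$.

Suppose the sibling $j$ of $\ell$ is internal, and take $\ell'\in L(j)$. Then $U_\ell=\ell$ exactly when $U_{\ell'}\in\pi(\ell',j)$, and otherwise $U_\ell=U_{\ell'}$. Passing from $\ell$ to $\ell'$ thus splits the weight $q(\ell)$ into at least two positive parts and keeps the other weights. This strictly increases the entropy, contradicting the choice of $\ell$.
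\end{proof}

Let $R$ be the random set consisting of the tips of $c^*$ and their parents, so that $|R|\le2\K$.

\begin{lemma}\label{l:query}
Condition on any possible sequence of answers after which \wdp\ queries a node $i$. Then
\[
H(y(i))+\Pr(i\in R)\ \ge\ 1~.
\]
\end{lemma}

\begin{proof}
In the notation of Step~2, let $i=i_k$ and $s=s_k=\Pr(y(i)=0)$. Binary entropy is concave and takes the values $0,1,0$ at $0,\frac12,1$, so
\[
H(y(i))\ge 1-|1-2s|~.
\]
Each of $s-p_{k-1}$ and $s+p_k$ is either a competing split point or one of $0$ and $1$, so neither is closer to $1/2$ than $s$ is. As the $p_j$ are positive, this gives $p_{k-1}\ge 2s-1$ and $p_k\ge 1-2s$. Hence
\[
|1-2s|\ \le\ p_{k-1}+p_k\ =\ \Pr\bigl(i\in\{U_\ell,\pa(U_\ell)\}\bigr)~.
\]
It remains to check that the last event implies $i\in R$. If $U_\ell$ is internal, it is a tip by (\ref{e:tips}), so both it and its parent are in $R$. If $U_\ell=\ell$, then $i=\pa(\ell)$, because $i$ is internal. This node has label $0$, and both its children are leaves by Lemma~\ref{l:sibling}, so it is a tip by (\ref{e:tips}).
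\end{proof}

The last lemma is about cuts alone.

\begin{lemma}\label{l:entropy}
For every prior, $H(c^*)\le\E[\K]\log(e(h+1))$.
\end{lemma}

\begin{proof}
By (\ref{e:tips}), $|\LB(c^*)\setminus L|\le\K$. Also $|\AB(c^*)|\le h\K$, since $T'_{c^*}$ is a union of $\K$ root-to-tip paths of at most $h$ nodes each. Let $\Pr_0$ be the prior (\ref{e:prior}) with $a_i=1/(h+1)$ at all internal nodes. Then
\[
\frac{1}{\Pr_0(c^*)}\ \le\ \Bigl(1+\frac1h\Bigr)^{h\K}(h+1)^{\K}\ \le\ \bigl(e(h+1)\bigr)^{\K}~,
\]
and Gibbs' inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:wdp}]
No node is queried twice: different searches use disjoint paths, and within a search a queried node is either discarded or becomes the bottom candidate, which is not queried. In particular, $Q\le n-1$.

For $1\le t\le n-1$, let $I_t$ be the $t$-th queried node and $Y_t$ its label, both set to a blank symbol if $t>Q$. The answers $Y_1,\dots,Y_{t-1}$ determine $I_t$. Averaging Lemma~\ref{l:query} over them gives
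\[
\Pr(Q\ge t)\ \le\ H(Y_t\mid Y_1,\dots,Y_{t-1})+\Pr(I_t\in R)~.
\]
Now sum over $t$. By the chain rule, and because the queried nodes are distinct,
\[
\E[Q]\ \le\ H(Y_1,\dots,Y_{n-1})+\E[|R|]\ \le\ H(c^*)+2\,\E[\K]~,
\]
where the last step uses that the answers are a function of $c^*$. Lemma~\ref{l:entropy} gives the second inequality of the theorem.
\end{proof}

\subsection{Proof of the lower bounds in Theorem \ref{t:lower}}\label{as:lower}

\begin{proof}
There are finitely many cuts, so for almost every value of its random bits the algorithm is correct on the whole support of $\Pr$. In (i) and (ii) we may therefore assume that it is deterministic.

(i) The answer strings of the cuts in the support form a binary prefix code. The expected length of such a code is at least the entropy \cite[Theorem~5.3.1]{ct06}.

(ii) By (\ref{e:tips}), the parent of a tip has label $0$ and its children have label $1$. Flipping the label of one tip thus gives another cut, which only a query to that tip can tell from $c^*$. Both cuts are in the support, so every tip must be queried, and $Q'\ge\K$. The factor of three follows from (i) and Theorem~\ref{t:wdp}.

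(iii) Go from the one-cluster cut to the all-singleton cut by repeatedly giving label $0$ to an internal node of the lower boundary. Each step attaches at most two children to a tip, so the number of tips grows by $0$ or $1$. It starts at $1$ and ends at the number of pairs of sibling leaves. Hence some cut $c$ has exactly $B$ tips. Set $a_i=1/2$ on these tips, $a_i=0$ on the rest of $T'_c$, and $a_i=1$ elsewhere. This prior is uniform on $2^B$ cuts. For each of them, $T'_{c^*}$ is $T'_c$ with at most two children attached to each tip, so $B\le\K\le2B$.
\end{proof}

\subsection{The example for Remark \ref{r:index}}\label{as:index}

Take a line tree with longest path $i_0,\dots,i_h$, so that $\K=1$. Let $q(i_h)=1/2$, and let $q(i_k)$ be proportional to $2^{-k}$ for $k<h$. These weights come from the product prior with $a_{i_k}=q(i_k)/(q(i_0)+\dots+q(i_k))$, which has full support. By Lemma~\ref{l:sibling}, a longest path is selected.

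If the top candidate is left out of the total, the bottom candidate always carries more than half of that total, so the node just above it is queried. With probability $1/2$ the cut has a single cluster, and then each answer discards only one candidate. The expected number of queries under that rule is therefore at least $h/2$.

\end{document}
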